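\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How far from the Shapley index?\\ Reasonable lower bound and equal impact of artists in music streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero characterize the Shapley index for music streaming by additivity, equal global impact of users, reasonable lower bound and equal impact of artists. We determine all indices satisfying the last two axioms, assuming that potential artists and users are infinitely many and that users left without streams by the exit of an artist are dropped. These indices correspond bijectively to the positive sequences obeying a growth condition. It follows that either of the first two axioms can be deleted from the characterization, but not both. Adding fraud-proofness instead leaves exactly a one-parameter family of reward rules. For each of them other than the Shapley rule, there are problems in which a group of artists receives almost nothing, although the Shapley index gives it almost the whole revenue.
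\end{abstract}

\section{Introduction}

Music streaming platforms collect flat subscription fees and pass most of the proceeds on to artists. The two usual ways of doing so are \textit{pro-rata}, which pays for total streams, and \textit{user-centric}, which splits each fee in proportion to the streams of the user who paid it (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025a). A third way splits each fee equally among the artists that the user streamed. It goes back to the museum pass problem (Ginsburgh and Zang, 2003), and Berganti\~{n}os and Moreno-Ternero (2025b), henceforth BM, study it under the name of \textit{Shapley index}.

Theorem 3 of BM characterizes this index by four axioms. Two of them have a direct economic meaning. \textit{Reasonable lower bound} says that the artists streamed by a group of users receive at least what the group paid. \textit{Equal impact of artists} says that any two artists are equally affected by each other's exit. The other two, \textit{additivity} and \textit{equal global impact of users}, govern how the index varies with the set of users.

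The theorem is a relative of Myerson's (1980) characterization of the Shapley value by balanced contributions and efficiency, with one important difference. An index measures popularity on a scale of its own, and it is normalized only when it is turned into money. Equal impact of artists holds before the normalization, and reasonable lower bound holds after it. BM compensate for the missing efficiency with three axioms. We ask how many are needed, and what is lost without them.

We answer by finding all indices that satisfy reasonable lower bound and equal impact of artists. Throughout, potential artists and users are infinitely many, and a user who streamed only a departing artist is dropped with that artist (see Section 2).

Theorem \ref{main} states that each such index is determined by its totals $\lambda_1,\lambda_2,\dots$ in the problems where a single user streams $1,2,\dots$ artists. A positive sequence arises in this way if and only if $\sum_k\lambda_kk^{-1-\eps}<\infty$ for every $\eps>0$, and we give the index explicitly. Thus single-user problems determine all the others, although additivity is not assumed and usually fails. In particular, the two axioms force an index to disregard how many times a fan streams an artist.

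Theorem \ref{sharp} deduces that either additivity or equal global impact of users can be deleted from the theorem of BM, but not both. One could hope that an axiom against fraud would replace them. Theorem \ref{fraud} shows that fraud-proofness (Ghosh et al., 2025) leaves exactly a one-parameter family of reward rules. The corresponding indices satisfy all the remaining axioms that BM verify for the Shapley index. Yet, by Theorem \ref{far}, each rule in the family other than the Shapley rule reallocates almost the entire revenue in some problems. Hence the remaining axioms do not even give an approximate characterization.

Section 2 sets out the model and Section 3 constructs the indices. Section 4 contains the characterizations and the lower bound. Section 5 relates them to earlier work, and Section 6 closes with two examples. The appendix deals with the independence of the axioms.

\section{Preliminaries}

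Fix an infinite set of potential artists and an infinite set of potential users. A \textbf{streaming problem} is a triple $P=(N,M,t)$, where $N$ is a set of $n\geq1$ artists, $M$ is a set of $m\geq 1$ users, and $t_{ij}\in\{0,1,2,\dots\}$ counts the streams of artist $i$ by user $j$. The fans of $i$ are $F_i=\{j:t_{ij}>0\}$. The list of $j$ is $L^j=\{i:t_{ij}>0\}$, and it is required to be nonempty. Artist $i$ is \textit{active} if $F_i\neq\varnothing$, and $A$ is the set of active artists. For each $S\subseteq N$, let
\[
v(S)=\Big|\bigcup_{i\in S}F_i\Big|.
\]
This is the optimistic game of BM. We write $S-i$ and $S+i$ for $S\setminus\{i\}$ and $S\cup\{i\}$.

An \textbf{index} $I$ assigns to each problem a nonzero vector $I(P)\in\mathbb{R}^N_+$. Each user pays $1$, and the \textbf{rewards} are
\[
R^I_i(P)=m\,\frac{I_i(P)}{\sum_{l\in N}I_l(P)}.
\]
The \textbf{Shapley index} is $Sh_i(P)=\sum_{j\in F_i}1/|L^j|$.

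Let $P_S$ be the restriction of $P$ to the artists in $S$ and their fans, and let $P_{-i}=P_{N-i}$. If no user remains, we call the triple \textit{void} and give every artist in it the index $0$. The void triple without artists is denoted by $O$. The four axioms in Theorem 3 of BM are the following.

\medskip
\textbf{Reasonable lower bound.} For each $P$ and each $C\subseteq M$, the rewards of the artists in $\bigcup_{j\in C}L^j$ add up to at least $|C|$.

\medskip
\textbf{Equal impact of artists.} For each $P$ and all distinct $i,i'\in N$,
\[
I_i(P)-I_i(P_{-i'})=I_{i'}(P)-I_{i'}(P_{-i}).
\]

\textbf{Additivity.} If $M$ is partitioned into nonempty sets $M^1,M^2$, with corresponding submatrices $t^1,t^2$, then $I(N,M,t)=I(N,M^1,t^1)+I(N,M^2,t^2)$.

\medskip
\textbf{Equal global impact of users.} If one user is deleted from a problem with $m\geq 2$, the total index of the resulting problem does not depend on which user it is.

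\medskip
Equal impact of artists needs a comment. Deleting an artist may leave a user with an empty list, and the resulting triple is not a streaming problem. BM do not discuss this case, but the proof of their Theorem 3 applies the axiom to it and treats such a user as contributing nothing. Dropping these users, as we do, makes that treatment explicit. Our necessity results rely on this convention. Our constructions remain valid under the weaker reading that imposes the axiom only when no list becomes empty.

BM consider five further axioms that the Shapley index satisfies. \textit{Null artists}: inactive artists have index $0$. \textit{Symmetry on fans}: $F_i=F_{i'}$ implies $I_i=I_{i'}$. \textit{Order preservation}: $t_{ij}\leq t_{i'j}$ for all $j$ implies $I_i\leq I_{i'}$. \textit{Non-unilateral manipulability}: $I_i$ does not rise when existing fans stream $i$ more, all else being fixed. \textit{Click-fraud-proofness}: a change in the streams of one user moves no reward by more than $1$. They also consider \textit{pairwise homogeneity}, which the Shapley index violates: $t_{ij}=\alpha t_{i'j}$ for all $j$ implies $I_i=\alpha I_{i'}$.

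The first lemma is standard (Hart and Mas-Colell, 1989; Calvo and Santos, 1997). A \textbf{potential} for $I$ is a function $\Phi$ that vanishes on void triples and satisfies $I_i(P)=\Phi(P)-\Phi(P_{-i})$ for all $P$ and $i\in N$.

\begin{lemma}\label{potential}
An index satisfies equal impact of artists if and only if it has a potential. In that case, $0\leq\Phi(P_S)\leq\Phi(P)$ for each $S\subseteq N$.
\end{lemma}

\begin{proof}
Given a potential, both sides of the axiom equal $\Phi(P)-\Phi(P_{-i})-\Phi(P_{-i'})+\Phi(P_{N\setminus\{i,i'\}})$. Conversely, order the artists as $i_1,\dots,i_n$ and let $\Phi(P)=\sum_l I_{i_l}(P_{\{i_1,\dots,i_l\}})$. By the axiom, swapping two adjacent artists leaves this sum unchanged, so it does not depend on the order. Placing $i$ last shows that $\Phi$ is a potential. The inequalities follow from $I\geq0$.
\end{proof}

\section{Two families of indices}

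Fix a problem. For each $S\subseteq A$, let $\Pi_S$ be the set of orderings of $S$. For $\pi\in\Pi_S$ and $i\in S$, let $c_i(\pi)$ be the number of fans of $i$ who stream no artist preceding $i$ in $\pi$. Set $c_i(\pi)=0$ for inactive $i$. Thus, under $\pi\in\Pi_A$, each user pays the first artist in her list, and $c(\pi)$ is the resulting allocation. It adds up to $m$ and meets every inequality in reasonable lower bound. Consequently, \textit{an index satisfies reasonable lower bound if, in each problem, it is a nonzero nonnegative combination of the vectors $c(\pi)$, $\pi\in\Pi_A$.} The Shapley index is their uniform average.

\subsection{Sequence indices}

We attach numbers $p_k(\pi)$, $k\geq0$, to each ordering $\pi$ of a subset of $A$. For the empty ordering, $p_0=1$ and $p_k=0$ for $k\geq1$. For $S\neq\varnothing$ and $\pi\in\Pi_S$, let $\pi^-$ be $\pi$ without its last artist. Set $p_0(\pi)=0$ and, for $k\geq0$,
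\begin{equation}\label{rec}
(k+1)\,v(S)\,p_{k+1}(\pi)=\big(k\,v(S)-|S|\big)\,p_k(\pi)+p_k(\pi^-).
\end{equation}
Finally, let $Q_k(S)=\sum_{l=0}^k\sum_{\pi\in\Pi_S}p_l(\pi)$. This number depends only on $P_S$.

\begin{lemma}\label{weights}
Let $S\subseteq A$ and $\pi\in\Pi_S$.
\begin{enumerate}
\item[(a)] $p_k(\pi)=0$ for $k<|S|$, $p_{|S|}(\pi)>0$, and $p_k(\pi)\geq0$ for all $k$.
\item[(b)] $p_k(\pi)=O(k^{-1-\eps})$ as $k\to\infty$, where $\eps=1/(2m)$.
\item[(c)] $\sum_kp_k(\pi)=1/|S|!$.
\item[(d)] For each $i\in S$ and each $k\geq1$,
\[
k\sum_{\sigma\in\Pi_S}p_k(\sigma)\,c_i(\sigma)=Q_{k-1}(S-i)-Q_{k-1}(S).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All statements are trivial for $S=\varnothing$. We use induction on $|S|$.

(a) By (\ref{rec}), $p_k(\pi)=0$ for $k<|S|$, and $|S|\,v(S)\,p_{|S|}(\pi)=p_{|S|-1}(\pi^-)>0$. For $k\geq|S|$, the coefficients in (\ref{rec}) are nonnegative because $v(S)\geq1$.

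(b) Let $b_k=k^{1+\eps}p_k(\pi)$ and $q=|S|/v(S)\geq2\eps$. By (\ref{rec}) and the induction hypothesis, there is a constant $\kappa$ such that, for $k\geq|S|$,
\[
b_{k+1}\leq\Big(1+\frac1k\Big)^{\eps}\Big(1-\frac qk\Big)b_k+\frac\kappa k\leq\Big(1-\frac\eps k\Big)b_k+\frac\kappa k\leq\max\{b_k,\kappa/\eps\}.
\]

(c) Write (\ref{rec}) as
\[
v(S)\big[(k+1)p_{k+1}(\pi)-kp_k(\pi)\big]=p_k(\pi^-)-|S|\,p_k(\pi).
\]
Sum over $k\geq0$. By (b), the left side telescopes to $0$.

(d) We use formal power series in $u$. Let
\[
G_\sigma=\sum_kp_k(\sigma)u^k,\qquad G_S=\sum_{\sigma\in\Pi_S}G_\sigma,\qquad Y_S=\sum_{\sigma\in\Pi_S}c_i(\sigma)G_\sigma.
\]
Let $\partial=(1-u)\frac{d}{du}$ and $D_S=v(S)\partial+|S|$. Then (\ref{rec}) reads $D_SG_\sigma=G_{\sigma^-}$. Grouping the orderings by their last artist gives
\[
D_SG_S=\sum_{l\in S}G_{S-l},\qquad D_SY_S=\sum_{l\in S-i}Y_{S-l}+\big(v(S)-v(S-i)\big)G_{S-i}.
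\]
The first identity also holds for $S=\varnothing$. Statement (d) is equivalent to
\begin{equation}\label{gen}
\partial Y_S=G_{S-i}-G_S,
\end{equation}
as one sees by dividing by $1-u$ and comparing the coefficients of $u^{k-1}$. Since $\partial$ commutes with $D_S$, the induction hypothesis yields
\begin{align*}
D_S\partial Y_S&=\sum_{l\in S-i}\big(G_{S-l-i}-G_{S-l}\big)+\big(v(S)-v(S-i)\big)\partial G_{S-i}\\
&=D_{S-i}G_{S-i}-\big(D_SG_S-G_{S-i}\big)+\big(v(S)-v(S-i)\big)\partial G_{S-i}\\
&=D_S\big(G_{S-i}-G_S\big).
\end{align*}
Both sides of (\ref{gen}) have constant term $1$ if $|S|=1$, and $0$ otherwise. As $v(S)>0$, a series in the kernel of $D_S$ with constant term $0$ vanishes. Hence (\ref{gen}) holds.
\end{proof}

Call a sequence $\lambda=(\lambda_k)_{k\geq1}$ \textbf{admissible} if $\lambda_k>0$ for all $k$ and
\[
\sum_{k\geq1}\frac{\lambda_k}{k^{1+\eps}}<\infty\qquad\text{for every }\eps>0.
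\]
Its \textbf{sequence index} is
\[
I^\lambda(P)=\sum_{\pi\in\Pi_A}\Big(\sum_{k\geq1}\lambda_k\,p_k(\pi)\Big)c(\pi).
\]
By Lemma \ref{weights}(a) and (b), the inner sums are positive and finite. By Lemma \ref{weights}(c), the constant sequence $1$ gives the Shapley index.

For $k\geq1$, a \textbf{$k$-list} is a problem with one user and $k$ artists, all of them active. The only $0$-list is $O$.

\begin{proposition}\label{suff}
For each admissible $\lambda$, the index $I^\lambda$ satisfies reasonable lower bound and equal impact of artists. In each $k$-list with $k\geq1$, it gives $\lambda_k/k$ to every artist.
\end{proposition}

\begin{proof}
Reasonable lower bound follows from the observation that opens this section. Let
\begin{equation}\label{philambda}
\Phi^\lambda(P)=\sum_{k\geq1}\frac{\lambda_k}{k}\big(1-Q_{k-1}(A)\big).
\end{equation}
The series converges, because $1-Q_k(A)=O(k^{-1/(2m)})$ by Lemma \ref{weights}(b) and (c). Lemma \ref{weights}(d) gives $I_i^\lambda(P)=\Phi^\lambda(P)-\Phi^\lambda(P_{-i})$ for active $i$. Both sides vanish for inactive $i$. So Lemma \ref{potential} applies.

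In a $k$-list, $v(S)=1$ for all $S\neq\varnothing$. By induction from (\ref{rec}), each $\pi\in\Pi_S$ has $p_{|S|}(\pi)=1/|S|!$ and $p_l(\pi)=0$ for $l\neq|S|$. The last statement follows.
\end{proof}

\subsection{Exponential indices}

The second construction is probabilistic. Give the artists independent scores $X_i$, each with density $e^{-x}$ on $[0,\infty)$. For $S\subseteq N$, let
\[
W(S)=\sum_{j\in M}\ \max_{i\in S\cap L^j}X_i,
\]
where an empty maximum is $0$. Let $\pi_X$ order the active artists by decreasing score.

\begin{proposition}\label{scores}
Let $\phi:[0,\infty)\to\mathbb{R}$ be continuously differentiable, with $\phi(0)=0$. Suppose that $\phi'$ is positive on $(0,\infty)$ and bounded by a polynomial. Then the index
\[
J^\phi(P)=\E\big[\phi'(W(N))\,c(\pi_X)\big]
\]
satisfies reasonable lower bound and equal impact of artists. Its potential is $\E[\phi(W(N))]$.
\end{proposition}

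\begin{proof}
The index is a positive combination of the vectors $c(\pi)$. Fix all scores except $X_i=x$, and write $g(x)=\phi(W(N))$. This function is continuous and piecewise continuously differentiable. Moreover, $g'(x)=\phi'(W(N))c_i(\pi_X)$ and $g(0)=\phi(W(N-i))$. Integration by parts gives
\[
\int_0^\infty g'(x)e^{-x}dx=\int_0^\infty g(x)e^{-x}dx-g(0).
\]
Averaging over the other scores, $J^\phi_i(P)=\E[\phi(W(N))]-\E[\phi(W(N-i))]$.
\end{proof}

For $s\geq0$, the \textbf{exponential index} $J^s$ is the case $\phi'(w)=e^{-sw}$. We denote its rewards by $R^s$. Note that $J^0=Sh$. Let $Z(S)=\E[e^{-sW(S)}]$. The total index is $mZ(N)$ and, for $s>0$, the potential is $(1-Z(N))/s$. Hence, for $s>0$,
\begin{equation}\label{ratio}
1+sR^s_i(P)=\frac{Z(N-i)}{Z(N)}.
\end{equation}
Summing (\ref{ratio}) over the artists of $P_S$ shows that $Z$ can be computed from
\begin{equation}\label{zrec}
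Z(\varnothing)=1,\qquad\big(|S|+s\,v(S)\big)Z(S)=\sum_{i\in S}Z(S-i).
\end{equation}
In particular, the total of $J^s$ in a $k$-list is
\[
\beta_k(s)=\prod_{l=1}^k\frac{l}{l+s}.
\]

\section{Axiomatic characterizations}

Our main result is the converse of Proposition \ref{suff}.

\begin{theorem}\label{main}
An index satisfies reasonable lower bound and equal impact of artists if and only if it equals $I^\lambda$ for an admissible sequence $\lambda$. This sequence is unique.
\end{theorem}

\begin{proof}
Proposition \ref{suff} gives sufficiency and uniqueness. Let $I$ satisfy both axioms, and let $\Phi$ be its potential. Reasonable lower bound with $C=M$ shows that inactive artists have index $0$. Deleting them one by one gives $\Phi(P)=\Phi(P_A)$. So we only consider problems in which all artists are active, together with $O$. This class is closed under restriction.

Two problems are \textit{disjoint} if they share no artists and no users. For disjoint $P$ and $P'$, let $P\oplus P'$ be their union, with no streams between the two parts, and let $P\oplus O=P$. Reasonable lower bound gives the artists of each part of such a union at least the fees of that part, and hence exactly those fees. Thus, if $P=(N,M,t)$, $P'=(N',M',t')$ and $H$ are pairwise disjoint, where $H$ is a problem or $O$, then
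\begin{equation}\label{block}
\frac1{|M|}\sum_{i\in N}I_i(H\oplus P\oplus P')=\frac1{|M'|}\sum_{i\in N'}I_i(H\oplus P\oplus P').
\end{equation}

\medskip
\noindent\textit{Step 1. For each $H$ and each $k\geq0$, the number $\Phi(H\oplus B)$ is the same for all $k$-lists $B$ disjoint from $H$. We denote it by $\Phi_k(H)$.}

We use induction on $k$, simultaneously for all $H$. The case $k=0$ is trivial. Let $k\geq1$, and let $B$ and $B'$ be $k$-lists disjoint from $H$. We may assume that they are disjoint from each other, since both can be compared with a third one. For $0\leq l\leq k-1$, let
\[
\delta_l=\Phi_l(H\oplus B)-\Phi_l(H\oplus B').
\]
Deleting an artist from a $k$-list leaves a $(k-1)$-list. So (\ref{block}), applied to $B$ and $B'$, reads
\[
k\big[\Phi(H\oplus B\oplus B')-\Phi_{k-1}(H\oplus B')\big]=k\big[\Phi(H\oplus B\oplus B')-\Phi_{k-1}(H\oplus B)\big].
\]
That is, $\delta_{k-1}=0$. For $1\leq l\leq k-1$, take an $l$-list $B''$ disjoint from $H$, $B$ and $B'$. Applied to $B$ and $B''$, (\ref{block}) reads
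\[
k\big[\Phi_l(H\oplus B)-\Phi_{k-1}(H\oplus B'')\big]=l\big[\Phi_l(H\oplus B)-\Phi_{l-1}(H\oplus B)\big].
\]
Subtracting the same equation for $B'$ gives $k\delta_l=l(\delta_l-\delta_{l-1})$. Thus $\delta_l=0$ implies $\delta_{l-1}=0$. We conclude that $\delta_0=0$, as claimed.

\medskip
For $k\geq1$, let $\Delta_k(H)=k[\Phi_k(H)-\Phi_{k-1}(H)]$. This is the total index of the artists of a $k$-list $B$ in $H\oplus B$. Taking $P'=B$ in (\ref{block}), we obtain
\begin{equation}\label{key}
m\,\Delta_k(H\oplus P)=\sum_{i\in N}\big[\Phi_k(H\oplus P)-\Phi_k(H\oplus P_{-i})\big].
\end{equation}

\medskip
\noindent\textit{Step 2. For each $H$ and each $\eps>0$, $\Phi_k(H)=O(k^\eps)$ as $k\to\infty$.}

Take an integer $d\geq\max\{2,1/\eps\}$, and a problem $U$ disjoint from $H$ with one artist and $d$ users. Let $a_k=\Phi_k(H\oplus U)$. By (\ref{key}) and Lemma \ref{potential},
\[
dk(a_k-a_{k-1})=a_k-\Phi_k(H)\leq a_k.
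\]
Therefore,
\[
0\leq\Phi_k(H)\leq a_k\leq a_0\prod_{l=1}^k\Big(1-\frac1{dl}\Big)^{-1}=O(k^{1/d}).
\]

\medskip
\noindent\textit{Step 3. The sequence $\lambda_k=\Delta_k(O)$ is admissible.}

It is positive, because $\lambda_k$ is the total index in a $k$-list. Also, $\sum_{k\leq K}\lambda_k/k=\Phi_K(O)$. For each $\eps>0$, Step 2 with exponent $\eps/2$ gives
\[
\sum_{2^r\leq k<2^{r+1}}\lambda_kk^{-1-\eps}\leq2^{-r\eps}\,\Phi_{2^{r+1}}(O)=O(2^{-r\eps/2}),
\]
which is summable over $r$.

\medskip
\noindent\textit{Step 4. $I=I^\lambda$.}

By Proposition \ref{suff}, Steps 1 and 2 and equation (\ref{key}) also apply to $\Phi^\lambda$, and $\Phi^\lambda_k(O)=\Phi_k(O)$ for all $k$. We show by induction on $n$ that $\Phi^\lambda_k(P)=\Phi_k(P)$ for all $k\geq0$.

Let $\delta_k=\Phi_k(P)-\Phi^\lambda_k(P)$ and $q=n/m>0$. Subtract the two versions of (\ref{key}) with $H=O$. By the induction hypothesis, the terms involving $P_{-i}$ cancel, and we obtain $k(\delta_k-\delta_{k-1})=q\delta_k$ for $k\geq1$. Hence, for all $K>k\geq0$,
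\[
\delta_k=\delta_K\prod_{l=k+1}^K\Big(1-\frac ql\Big).
\]
Fix $k$ and let $K\to\infty$. The product is $O(K^{-q})$, whereas $\delta_K=O(K^{q/2})$ by Step 2. So $\delta_k=0$. The case $k=0$ gives $\Phi=\Phi^\lambda$, and thus $I=I^\lambda$.
\end{proof}

Four of the further axioms of BM now come for free.

\begin{corollary}\label{free}
An index satisfying reasonable lower bound and equal impact of artists depends on $t$ only through the sets $F_i$. It satisfies null artists, symmetry on fans, order preservation and non-unilateral manipulability, and it violates pairwise homogeneity.
\end{corollary}

\begin{proof}
The first statement, null artists and non-unilateral manipulability are immediate from the definition of $I^\lambda$. Pairwise homogeneity fails in a $2$-list with unequal streams. For the other two axioms, it suffices to show that $\varnothing\neq F_i\subseteq F_{i'}$ implies $I^\lambda_i\leq I^\lambda_{i'}$.

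Summing Lemma \ref{weights}(d) over the artists of $S\neq\varnothing$ gives
\[
Q_k(S)=Q_{k-1}(S)+\frac1{k\,v(S)}\sum_{l\in S}\big[Q_{k-1}(S-l)-Q_{k-1}(S)\big],
\]
where each bracket is nonnegative. We claim that $Q_k(T+i')\leq Q_k(T+i)$ for all $T\subseteq A\setminus\{i,i'\}$, and we use induction on $k$. If $k\leq|T|$, both sides vanish. Otherwise, let $S=T+i$ and $S'=T+i'$. Since $v(S)\leq v(S')$,
\[
Q_k(S')\leq\Big(1-\frac{|S|}{k\,v(S)}\Big)Q_{k-1}(S')+\frac1{k\,v(S)}\sum_{l\in S'}Q_{k-1}(S'-l)\leq Q_k(S).
\]
The second inequality applies the induction hypothesis term by term, the coefficients being nonnegative. Taking $T=A\setminus\{i,i'\}$ in (\ref{philambda}) gives $\Phi^\lambda(P_{-i'})\leq\Phi^\lambda(P_{-i})$, that is, $I_i^\lambda\leq I^\lambda_{i'}$.
\end{proof}

The next result settles the role of the other two axioms in Theorem 3 of BM.

\begin{theorem}\label{sharp}
For an index satisfying reasonable lower bound and equal impact of artists, the following are equivalent:
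\begin{enumerate}
\item[(a)] it satisfies additivity;
\item[(b)] it satisfies equal global impact of users;
\item[(c)] it is a positive multiple of the Shapley index.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (c) implies (a) and (b). By Theorem \ref{main}, the index is some $I^\lambda$, and it suffices to show that $\lambda$ is constant under (a) or (b). Consider $B\oplus B'$, where $B$ is a $k$-list, $B'$ is an $l$-list, and $k,l\geq1$. Since $I^\lambda$ ignores inactive artists, deleting the user of $B'$ leaves a total index of $\lambda_k$. Likewise, deleting the user of $B$ leaves $\lambda_l$. Under (b), these numbers coincide. Under (a), they are the total indices of the two parts of $B\oplus B'$, so they coincide by (\ref{block}).
\end{proof}

Both (a) and (b) constrain the scale of an index. We now replace them by a condition on rewards alone. It is the single-user form of an axiom of Ghosh et al. (2025), who show that it is equivalent to the form with many users.

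\medskip
\textbf{Fraud-proofness.} If one user is added to a problem, with the set of artists fixed, then no set of artists gains more than $1$ in total rewards.

\medskip
Total rewards rise by exactly $1$. So the axiom holds if and only if no artist's reward falls when a user is added. Each reward then rises by an amount in $[0,1]$. This implies click-fraud-proofness: when $m\geq2$, compare two problems that differ in one user with the problem without that user.

We shall use the continuous FKG inequality (Fortuin et al., 1971; Karlin and Rinott, 1980), in the following form. Let $f$ be a probability density on $\mathbb{R}_+^d$ with $f(x\vee y)f(x\wedge y)\geq f(x)f(y)$ for all $x,y$, where $\vee$ and $\wedge$ are coordinatewise. Then any two bounded, measurable, nondecreasing functions have nonnegative covariance under $f$.

\begin{theorem}\label{fraud}
Each exponential index $J^s$, $s\geq0$, is fraud-proof. Conversely, if an index $I$ satisfies reasonable lower bound, equal impact of artists and fraud-proofness, then $R^I=R^s$ for a unique $s\geq0$.
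\end{theorem}

\begin{proof}
The first statement is obvious if $s=0$ or $n=1$. Let $s>0$ and $n\geq2$, and fix an artist $i$. Add a user with list $L$, and let $Z'$ be the counterpart of $Z$ in the enlarged problem. By (\ref{ratio}), we must show that $Z'(N)/Z'(N-i)\leq Z(N)/Z(N-i)$.

Let $\widetilde\E$ denote expectation under the density on $\mathbb{R}_+^{N-i}$ proportional to
\[
\exp\Big(-\sum_{l\neq i}x_l-sW(N-i)\Big).
\]
Every maximum of coordinates $\mu$ satisfies $\mu(x\vee y)+\mu(x\wedge y)\leq\mu(x)+\mu(y)$. Hence this density meets the hypothesis of the FKG inequality. Define
\[
\psi(x_{-i})=\int_0^\infty e^{-x_i}e^{-s[W(N)-W(N-i)]}dx_i,\qquad h(x_{-i})=\exp\Big(-s\max_{l\in L-i}x_l\Big).
\]
Both functions take values in $(0,1]$, and $h$ is nonincreasing. The function $\psi$ is nondecreasing, because
\[
W(N)-W(N-i)=\sum_{j\in F_i}\max\Big\{0,\ x_i-\max_{l\in L^j-i}x_l\Big\}.
\]
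Using first $\exp(-s\max_{l\in L}x_l)\leq h(x_{-i})$ and then the FKG inequality, we obtain
\[
\frac{Z'(N)}{Z'(N-i)}\leq\frac{\widetilde\E[\psi h]}{\widetilde\E[h]}\leq\widetilde\E[\psi]=\frac{Z(N)}{Z(N-i)}.
\]

Conversely, let $I=I^\lambda$ be fraud-proof. We keep the notation of the proof of Theorem \ref{main}. Let $P$ have artists $1$ and $2$, one user who streams both, and one user who streams only artist $1$. Write $R^I(P)=(2-r,r)$.

Let $B$ be a $k$-list, $k\geq1$. We can pass from $P$ to $P\oplus B$ by adding $k$ inactive artists, which changes no reward, and then one user. So neither of the artists $1$ and $2$ loses. Together they still receive $2$, so their rewards in $P\oplus B$ are again $(2-r,r)$.

For $k\geq0$, let $y_k>0$ be the total index in $P\oplus B$ divided by its number of users. Then $\Delta_k(P)=y_k$ for $k\geq1$ and, for $k\geq0$,
\begin{equation}\label{two}
\Phi_k(P_{-1})=\Phi_k(P)-(2-r)y_k,\qquad\Phi_k(P_{-2})=\Phi_k(P)-ry_k.
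\end{equation}
Let $z_k=k(y_k-y_{k-1})$. The problems $P_{-1}$ and $P_{-2}$ have one artist each, and one and two users, respectively. By (\ref{key}) and (\ref{two}), for $k\geq1$,
\begin{align}
\Phi_k(P_{-1})-\Phi_k(O)&=\Delta_k(P_{-1})=y_k-(2-r)z_k,\label{one}\\
\Phi_k(P_{-2})-\Phi_k(O)&=2\Delta_k(P_{-2})=2y_k-2rz_k.\nonumber
\end{align}
Subtracting these equations and using (\ref{two}) again, we get $(1-2r)y_k=(2-3r)z_k$. As $y_k>0$, this rules out $r=2/3$. Let $s=(2r-1)/(2-3r)$. Then $z_k=-sy_k$, that is, $(k+s)y_k=ky_{k-1}$ for $k\geq1$. Hence $s>-1$ and $y_k=y_0\beta_k(s)$.

By (\ref{two}) and (\ref{one}), $\Phi_k(O)=\Phi_k(P)-\gamma y_k$ for $k\geq1$, where $\gamma=1+(2-r)(1+s)$. Therefore, for $k\geq2$,
\[
\lambda_k=\Delta_k(O)=y_k-\gamma z_k=(1+\gamma s)\,y_0\,\beta_k(s).
\]
If $s<0$, then $\beta_k(s)\geq k^{|s|}$, which contradicts admissibility. So $s\geq0$.

By Proposition \ref{scores} and Theorem \ref{main}, $J^s$ is the sequence index of $(\beta_k(s))_{k\geq1}$. By Lemma \ref{weights}(a), the first term of a sequence plays no role when two or more artists are active. In such problems, $I$ is therefore proportional to $J^s$. When only one artist is active, both indices give that artist the whole revenue. Thus $R^I=R^s$. Finally, $s$ is unique because $R^s_2(P)=(1+2s)/(2+3s)$, by (\ref{ratio}) and (\ref{zrec}).
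\end{proof}

In any fixed problem, $R^s$ tends to the Shapley allocation as $s\to0$. Across problems, however, every $s>0$ yields the largest discrepancy that two reward rules can have.

\begin{theorem}\label{far}
Let $s>0$. The index $J^s$ satisfies reasonable lower bound, equal impact of artists, null artists, symmetry on fans, order preservation, non-unilateral manipulability, fraud-proofness and click-fraud-proofness. Nevertheless, for each $\eps>0$, there are a problem $P$ and a set of artists $S$ such that
\[
\sum_{i\in S}Sh_i(P)\geq(1-\eps)m\qquad\text{and}\qquad\sum_{i\in S}R^s_i(P)\leq\eps m.
\]
\end{theorem}

\begin{proof}
The axioms hold by Proposition \ref{scores}, Corollary \ref{free} and Theorem \ref{fraud}. Take a set $S$ of $d\geq1/\eps$ artists. Let each of $m$ users stream all of $S$ and one further artist, who has no other fan. The Shapley index gives $S$ the share $d/(d+1)\geq1-\eps$.

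Let $V=\max_{i\in S}X_i$. With $X$ an independent exponential score, define
\[
g(y)=\E\big[e^{-s\max\{y,X\}}\big],\qquad\theta(y)=\frac{\E\big[e^{-s\max\{y,X\}}\mathbf{1}_{\{X<y\}}\big]}{g(y)}=\frac{e^{-sy}(1-e^{-y})}{g(y)}.
\]
Under $\pi_X$, a user pays an artist of $S$ exactly when her further artist scores below $V$. The scores of the further artists are independent of each other and of $V$. Conditioning on $V$ gives
\[
\frac1m\sum_{i\in S}R^s_i(P)=\frac{\E[\theta(V)\,g(V)^m]}{\E[g(V)^m]}.
\]
The function $g$ is positive, continuous and strictly decreasing. The function $\theta$ is continuous, takes values in $[0,1]$, and vanishes at $0$. Choose $\eta>0$ such that $\theta\leq\eps/2$ on $[0,\eta]$. The share of $S$ is then at most
\[
\frac\eps2+\frac1{\Pr(V\leq\eta/2)}\Big(\frac{g(\eta)}{g(\eta/2)}\Big)^m.
\]
The distribution of $V$ does not depend on $m$, so this bound is below $\eps$ for large $m$.
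\end{proof}

\section{Placing the results in the literature}

Table 1 shows what each of the other eight axioms of BM adds to reasonable lower bound and equal impact of artists.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& Sequence indices satisfying it & $J^s$, $s>0$\\ \hline
Null artists & All & Yes\\ \hline
Symmetry on fans & All & Yes\\ \hline
Order preservation & All & Yes\\ \hline
Non-unilateral manipulability & All & Yes\\ \hline
Click-fraud-proofness & Some (see Example \ref{swing}) & Yes\\ \hline
Additivity & Multiples of $Sh$ only & No\\ \hline
Equal global impact of users & Multiples of $Sh$ only & No\\ \hline
Pairwise homogeneity & None & No\\ \hline
\end{tabular}

\medskip
Table 1. Sequence indices and axioms
\end{center}

By the last column, every characterization of the Shapley index drawn from the ten axioms of BM must include additivity or equal global impact of users. Theorem \ref{sharp} shows that either one is enough.

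The closest earlier result is Theorem 3 of BM. The Shapley index is also characterized in their Theorems 1 and 2, by Gon\c{c}alves-Dosantos et al. (2025), and by Berganti\~{n}os and Moreno-Ternero (2026). All these results assume a form of additivity, which reduces the analysis to single-user problems at the outset. In Theorem \ref{main}, that reduction is a conclusion, and it comes from a growth estimate.

Balanced contributions without efficiency has been studied for general cooperative games. Calvo and Santos (1997) show that a solution has this property exactly when it has a potential, in which case it is the Shapley value of the game formed by its own totals. This leaves the totals arbitrary. Theorem \ref{main} identifies the totals that are compatible with reasonable lower bound. Its converse part uses that axiom only through null artists and equation (\ref{block}), a normalized form of component efficiency (Myerson, 1977). Under equal impact of artists, ruling out payments to inactive artists and subsidies between disconnected parts of the platform therefore implies all the inequalities in reasonable lower bound.

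Averaging the vectors $c(\pi)$ is the idea behind random order values (Weber, 1988), although our weights depend on the problem. Equations (\ref{ratio}) and (\ref{zrec}) say that $(1+sR_i^s)_{i\in N}$ is the \textit{proportional value} of Feldman (1999) and Ortmann (2000) for the game $S\mapsto|S|+s\,v(S)$, whose ratio potential is $1/Z$. Feldman (2002) gave a random order representation of that value and proved that it lies in the core of positive convex games. The rewards $R^s$ are thus built from a known value. To our knowledge, their fraud-proofness and their characterization in Theorem \ref{fraud} are new.

\section{Discussion}

Reasonable lower bound and equal impact of artists determine which information an index may use, namely who streams whom. They leave open how to divide the fee of a user with several artists when other users are present. The following examples show that the division can favor small artists or large ones.

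\begin{example}
Artist $1$ is streamed by all $m$ users, and artist $2$ by one of them. The Shapley index gives $1/2$ to artist $2$. By (\ref{ratio}) and (\ref{zrec}),
\[
R^s_2=\frac{1+sm}{2+s+sm}.
\]
For $s>0$, this tends to $1$ as $m$ grows. The shared fee goes almost entirely to the artist with the smaller audience.
\end{example}

\begin{example}\label{swing}
Let $n\geq2$ and $m\geq3$. Take $\phi'(w)=w^r$ in Proposition \ref{scores}, with $r$ a positive integer. If all users stream all artists, each artist receives $m/n$. Now let one user stream only artist $1$, so that $W(N)=(m-1)\max_iX_i+X_1$.

When artist $1$ has the top score, she collects all $m$ fees. This event has weight
\[
\E\big[W(N)^r\mathbf{1}_{\{X_1=\max_iX_i\}}\big]=\frac{m^r}{n}\,\E\big[(\max_iX_i)^r\big]\geq\frac{m^r\,r!}{n}.
\]
Let $l\neq1$. Conditionally on $X_l\geq X_1$, the pair $(X_1,X_l)$ is distributed as $(\xi/2,\xi/2+\zeta)$, with $\xi$ and $\zeta$ independent exponential scores. So the event that $l$ has the top score has weight at most
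\[
\tfrac12\,\E\big[\big(\tfrac m2\xi+(m-1)\zeta\big)^r\big]\leq\tfrac12(m-1)^r(r+1)!.
\]
The ratio of the second weight to the first tends to $0$ as $r\to\infty$. Hence the reward of artist $1$ tends to $m$. For large $r$, a single user can hand almost the whole revenue to one artist, and click-fraud-proofness fails.
\end{example}

Fraud-proofness excludes the second behavior, but not the first. By Theorem \ref{sharp}, additivity excludes both, and so does equal global impact of users.

\section*{Appendix}

\subsection*{Independence of the axioms in Theorem \ref{sharp}}

Theorem \ref{sharp} gives two characterizations of the Shapley index with three axioms each. In both, the axioms are independent.

The index $J^1$ satisfies reasonable lower bound and equal impact of artists, but neither additivity nor equal global impact of users.

The user-centric index $\sum_jt_{ij}/\sum_lt_{lj}$ satisfies all the axioms in the theorem except equal impact of artists, which fails in a $2$-list with unequal streams.

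The pro-rata index $\sum_jt_{ij}$ satisfies additivity and equal impact of artists, but not reasonable lower bound.

The index given by the Shapley value of the game $S\mapsto v(S)^3$ has total $m^3$, so it satisfies equal global impact of users. It satisfies equal impact of artists by balanced contributions (Myerson, 1980). For two artists with one and two fans, none of them shared, it equals $(10,17)$. The second artist receives $17/9<2$, so reasonable lower bound fails. This index also satisfies null artists. Hence additivity cannot be deleted from the variant of BM's theorem in which null artists replaces reasonable lower bound (their Corollary 1.3).

\subsection*{The four axioms in Theorem 3 of BM}

The November 2024 version of BM states that these four axioms are independent, in conflict with Theorem \ref{sharp}. The two relevant examples given there violate reasonable lower bound. Their index $I^1$ divides $m$ equally among the active artists. If three users stream only artist $1$ and a fourth streams only artist $2$, it gives artist $1$ the reward $2<3$. Their index $I^3$ gives the users unequal weights. If two users with different weights stream one artist each, and the artists differ, then one artist receives less than $1$. The characterization itself is unaffected, since it follows from Theorem \ref{sharp}.

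\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S. (2022). Revenue-sharing allocation strategies for two-sided media platforms: Pro-rata vs. user-centric. \textit{Management Science} 68, 8699--8721.

Berganti\~{n}os, G., Moreno-Ternero, J.D. (2025a). Revenue sharing at music streaming platforms. \textit{Management Science}, doi:10.1287/mnsc.2023.03830.

Berganti\~{n}os, G., Moreno-Ternero, J.D. (2025b). The Shapley index for music streaming platforms. \textit{Information Economics and Policy} 71, 101142. Our references are to the November 2024 version, arXiv:2411.07166.

Berganti\~{n}os, G., Moreno-Ternero, J.D. (2026). Monotonicity in streaming problems. arXiv:2610.25167.

Calvo, E., Santos, J.C. (1997). Potentials in cooperative TU-games. \textit{Mathematical Social Sciences} 34, 175--190.

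Feldman, B. (1999). The proportional value of a cooperative game. Working paper.

Feldman, B. (2002). A dual model of cooperative value. Working paper.

Fortuin, C.M., Kasteleyn, P.W., Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \textit{Communications in Mathematical Physics} 22, 89--103.

Ghosh, A., Neoh, T.Y., Teh, N., Tyrovolas, G. (2025). Fraud-proof revenue division on subscription platforms. arXiv:2511.04465.

Ginsburgh, V., Zang, I. (2003). The museum pass game and its value. \textit{Games and Economic Behavior} 43, 322--325.

Gon\c{c}alves-Dosantos, J.C., Mart\'{\i}nez, R., S\'{a}nchez-Soriano, J. (2025). Measuring success in streaming platforms. \textit{Journal of Economic Behavior and Organization} 232, 106941.

Hart, S., Mas-Colell, A. (1989). Potential, value, and consistency. \textit{Econometrica} 57, 589--614.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \textit{Journal of Multivariate Analysis} 10, 467--498.

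Myerson, R.B. (1977). Graphs and cooperation in games. \textit{Mathematics of Operations Research} 2, 225--229.

Myerson, R.B. (1980). Conference structures and fair allocation rules. \textit{International Journal of Game Theory} 9, 169--182.

Ortmann, K.M. (2000). The proportional value for positive cooperative games. \textit{Mathematical Methods of Operations Research} 51, 235--248.

Weber, R.J. (1988). Probabilistic values for games. In: Roth, A.E. (ed.), \textit{The Shapley Value}. Cambridge University Press, 101--119.
\endgroup

\end{document}
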